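\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}[1]{\mathbb{I}\left[#1\right]}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Rstar}{\mathcal{R}^\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\improd}{\texttt{ImProd}}

\title{Random Delays and Small Losses\\ in Adversarial Bandits with Expert Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adversarial bandits with $K$ actions and the advice of $N\ge K$ experts (contextual bandits) when the feedback delays are i.i.d. We determine the minimax regret for every delay distribution, every $N$ and every horizon $T$, up to factors polylogarithmic in $KT$. First, we give an algorithm that adapts to an unknown delay distribution and to the loss $L^\star$ of the best expert, with high probability and at all times. For delays uniform on $\{0,\dots,d-1\}$ its regret is of order $\sqrt{KHL^\star}+(KdH^2L^\star)^{1/3}+(K+\sqrt{Kd})H$, where $H$ is essentially $\log(N/\delta)$. For a constant delay $d$ it is of order $\sqrt{(K+d)HL^\star}+(K+d)H$. For large expert classes we prove a lower bound that matches, up to a logarithmic factor, for every delay distribution and every $L^\star$. Second, we solve the case of small classes. Here the minimax regret can grow \emph{polynomially} with the number of experts, which does not happen with immediate feedback or constant delays. For example, with two actions and a two-point delay distribution it is $\min\{\sqrt N\,T^{5/8},T^{3/4}\}$ up to logarithmic factors.
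\end{abstract}

\section{Introduction}

In the bandit problem with expert advice \citep{ACFS02}, a learner repeatedly sees the recommendations of $N$ experts, takes one of $K$ actions, and observes only the loss of that action. The experts may be policies that map contexts to actions. In applications such as recommendation, the loss is reported after a delay that varies from user to user and is sometimes infinite.

For adversarial losses, the cost of delay is usually measured by the cumulative delay $D$. For the multi-armed problem, the work of \citet{CGM19}, \citet{TCS19} and \citet{ZS20} led to the rate $\sqrt{KT}+\sqrt{D\log K}$, which is optimal for constant delays. \citet{LECM25} obtained $\sqrt{(KT+D)\log N}$ with expert advice.

\citet{GJ20} asked how far one can improve on such worst-case rates. They proved a delay-adaptive bound that holds with high probability, and a bound in expectation in which the delay multiplies only the loss of the best arm. They left open a data-dependent bound with high probability, a data-dependent rule for skipping late feedback, and a bound that depends on the losses only through the best arm. Small-loss bounds for delayed multi-armed bandits were later given by \citet{vdHCB22} and \citet{QZC26}. With expert advice, such bounds are harder even without delays; \citet{ABL18} obtained the first one, in expectation.

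These results allow the adversary to choose the losses with knowledge of the delays. If the delays are random, this may be a large concession. \citet{JGS13} considered i.i.d.\ delays with adversarial losses, but their bound is no better than the one they obtain for a constant delay with the same mean. Bounds in terms of quantiles of the delay are known for stochastic losses \citep{LSKM21}. We ask what the regret is, as a function of the delay distribution and of the data, when the losses and the advice are adversarial.

\subsection{Contributions}

\begin{itemize}
\item We give an algorithm that needs no knowledge of the delay distribution, the horizon or the losses, and has a high-probability regret bound in terms of the loss of the best expert (Theorem~\ref{thm:adaptive}). It skips late feedback using a threshold driven by the observed losses. For i.i.d.\ delays, constant delays included, this answers the three questions above in the more general setting of expert advice. For uniform delays the leading delay term improves from $\sqrt{dT\log N}$ to roughly $(KdL^\star\log^2N)^{1/3}$.
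\item We give a second algorithm that is polynomially better for some delay distributions when the class of experts is small (Theorem~\ref{thm:few}).
\item We prove matching lower bounds (Theorem~\ref{thm:lower}). Together, the results determine the minimax regret for all $N\ge K$, all $T$ and all delay distributions, up to factors polylogarithmic in $KT$ (Corollary~\ref{cor:minimax}). In particular, the familiar logarithmic price for adding experts can become polynomial under random delays.
\end{itemize}

The upper bounds rest on three ideas.
\begin{itemize}
\item The delay term of \citet{GJ20} is a sum of products of the losses of one arm in nearby rounds. Such correlations can be turned into a \emph{gain} by imitating a recent success, in the manner of the win-stay rule of \citet{Robbins52}. We show that about one prompt observation per block pays for holding the weights fixed during the block, and also for the resulting fluctuations (Section~\ref{sec:imitation}).
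\item To obtain small-loss bounds, we subtract a constant from every action probability and use a Prod update \citep{CMS07}. This is related to the thresholding of \citet{AAGO06} and the implicit exploration of \citet{Neu15}.
\item For small classes, we sample from exponential weights on losses that have partly not yet arrived. We use the rejection scheme of \citet{DHKN17} with a Poisson product estimator \citep{BPRF06}.
\end{itemize}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$, and $\I{\cdot}$ for indicators. The constants $c,C,C_0,\dots$, and those hidden in $O(\cdot)$ and $\asymp$, are universal. We often use $e^x\le1+x+x^2$ for $|x|\le1$. We also use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $e^\lambda$ with probability at most $e^{-\lambda}$.

\section{Problem formulation}

Let $N\ge K\ge2$. Before the game, an adversary fixes losses $\ell_t\in[0,1]^K$ and advice $e_t:[N]\to[K]$ for all $t$. In round $t$ the learner sees $e_t$ and chooses $A_t\in[K]$. It receives the pair $(t,\ell_{t,A_t})$ at the end of round $t+d_t$. The delays $d_t\in\{0,1,\dots,\infty\}$ are i.i.d., independent of the learner's randomization, and finite with positive probability. The adversary knows their distribution but not their values. Let
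\[
F(n)=\Prob(d_1<n),
\]
the probability that the feedback of round $t$ can be used in round $t+n$. Set
\[
x_{t,i}=\ell_{t,e_t(i)},\qquad L_{T,i}=\sum_{t\le T}x_{t,i},\qquad L_T^\star=\min_iL_{T,i},\qquad R_T=\sum_{t\le T}\ell_{t,A_t}-L_T^\star .
\]
The minimax regret $\Rstar=\Rstar(K,N,T,F)$ is the infimum over learners, which may know $F$ and $T$, of the supremum of $\E R_T$ over losses and advice.

\paragraph{Definitions.} For a positive integer $b$, let
\begin{equation}\label{eq:eps}
h_F(b)=\min\{n\ge1:F(n)\ge1/b\},\qquad \eps(b)=\frac{h_F(b)}{b}+\frac{K}{bF(b)},
\end{equation}
with $\min\emptyset=1/0=\infty$. Note that $b\,\eps(b)$ is non-increasing and that $\eps(b)\to0$. Large classes are governed by
\[
U(H,L)=\min\{bH+\eps(b)L:\ \eps(b)\le1\}.
\]
Small classes are governed by $B=B(K,N,T,F)$, the least positive integer $b<T$ such that
\begin{equation}\label{eq:B}
b^2\ge T\,h_F(b)\qquad\text{and}\qquad b^2F(n)\ge\min\{Nn,KT\}\quad\text{for all }b\le n\le T .
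\end{equation}
If there is no such integer, we set $B=T$.

\paragraph{Examples.} For a constant delay $d$ we have $\eps(b)=(K+d+1)/b$ when $b>d$, so
\[
U(H,L)\asymp\sqrt{(K+d)HL}+(K+d)H .
\]
For delays uniform on $\{0,\dots,d-1\}$ we have $F(n)=\min\{1,n/d\}$ and $\eps(b)\asymp K/b+Kd/b^2$, so
\begin{align*}
U(H,L)&\asymp\sqrt{KHL}+(KdH^2L)^{1/3}+(K+\sqrt{Kd})H,\\
B&\asymp\min\Bigl\{T,\ \sqrt{KT}+(dT)^{1/3}+\min\bigl\{\sqrt{Nd},(KdT)^{1/3}\bigr\}\Bigr\}.
\end{align*}
Finally, let $K=2$, and let the delay be $0$ with probability $T^{-1/2}$ and $\lceil T^{3/4}\rceil$ otherwise. Then $B\asymp\min\{\sqrt N\,T^{5/8},T^{3/4}\}$.

\section{The imitation rule}
\label{sec:imitation}

Both algorithms divide time into blocks of $b$ rounds and use the following rule within a block. Number the rounds of the block $1,\dots,b$, and fix a distribution $Q$ on a finite set of strategies. Using strategy $i$ in round $t$ produces a \emph{score} $Y_t\in[0,1]$ with a fixed mean $y_{t,i}$. The score may involve fresh randomness, and it is known once the feedback of round $t$ arrives. The rule has parameters $h\in\{1,2,\dots\}$ and $\kappa\in(0,1]$, and selects strategies $I_t$ as follows.

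\begin{itemize}
\item Each round is independently a \emph{lead} round or a \emph{follow} round, with probability $1/2$ each.
\item In a lead round $s$, draw $I_s\sim Q$. The round is \emph{flagged} if $d_s<h$ and an independent coin of bias $\kappa$ shows heads.
\item In a follow round $t$, let $s$ be the last flagged round of the block with $s\le t-h$. With probability $1-Y_s$, set $I_t=I_s$. Otherwise, or if there is no such $s$, draw $I_t\sim Q$.
\end{itemize}

The rule uses only feedback that has arrived. Each round is flagged with probability $\rho=\kappa F(h)/2$. Define
\[
S=\sum_tY_t,\qquad \bar y_t=\sum_iQ_iy_{t,i},\qquad \bar Y=\sum_t\bar y_t,\qquad \sigma^2=\Var_{i\sim Q}\Bigl(\sum_ty_{t,i}\Bigr).
\]

\begin{lemma}\label{lem:imitation}
If $0<\rho\le1/b$, then
\[
\E S+\frac{\rho}{10}\bigl(\sigma^2+\Var S\bigr)\le(1+2\rho h)\,\bar Y .
\]
\end{lemma}

\begin{proof}
Inner products and norms are those of $L^2(Q)$. Put $f_t=y_t-\bar y_t$ for $t\in[b]$ and $f_t=0$ for all other integers, so that $\sum_t\|f_t\|^2\le\bar Y$. Define
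\[
v_s=\sum_{r\ge0}(1-\rho)^rf_{s+h+r},\qquad V=\sum_{s\in\mathbb Z}\|v_s\|^2 .
\]
Then $f_{s+h}=v_s-(1-\rho)v_{s+1}$. We bound the three terms of the lemma using $V$.

Let $\cF_s$ contain all variables of rounds $1,\dots,s$, including their delays. Let $\mu_s(f)=(1-Y_r)f(I_r)$, where $r\le s$ is the last flagged round, and let $\mu_s=0$ if there is none. For any $f$ with $Q$-mean zero,
\[
\E[Y_t\mid\cF_{t-1}]=\bar y_t+\tfrac12\mu_{t-h}(f_t),\qquad
\E[\mu_s(f)\mid\cF_{s-1}]=(1-\rho)\mu_{s-1}(f)-\rho\langle f_s,f\rangle .
\]
Let $W=\frac12\sum_{s=1}^b\mu_s(f_{s+h})$ and $D_s=\mu_s(v_s)-\E[\mu_s(v_s)\mid\cF_{s-1}]$. Summation by parts gives
\begin{equation}\label{eq:W}
2W=\sum_{s=1}^b\bigl(\mu_s(v_s)-(1-\rho)\mu_{s-1}(v_s)\bigr)=\sum_{s=1}^bD_s-\rho\sum_s\langle f_s,v_s\rangle .
\end{equation}

\emph{The variance of $S$.} The functional $\mu_s$ changes only in flagged rounds, and flags are independent of the strategies drawn in lead rounds. Hence
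\[
\E D_s^2\le\E\bigl(\mu_s(v_s)-\mu_{s-1}(v_s)\bigr)^2\le4\rho\|v_s\|^2,
\]
and so $\Var W\le\rho V$. The same independence gives
\begin{equation}\label{eq:domination}
\Prob(I_t=i)\le\tfrac32Q_i .
\end{equation}
Now $S-\bar Y-W$ is a sum of martingale differences, with variance at most $\sum_t\E Y_t\le\frac32\bar Y$. Therefore $\Var S\le2\rho V+3\bar Y$.

\emph{The mean of $S$.} By the Cauchy--Schwarz inequality, with sums over $\mathbb Z$,
\[
\sum_s\langle f_{s+h},v_s\rangle=V-(1-\rho)\sum_s\langle v_{s+1},v_s\rangle\ge\rho V .
\]
Write $v_{s-h}-v_s=\sum_{r\ge0}a_rf_{s+r}$. The coefficients sum to zero. The first $h$ lie in $[0,1]$ and the rest are nonpositive, so $\sum_r|a_r|\le2h$. Thus
\[
\sum_s\langle f_{s+h}-f_s,v_s\rangle=\sum_s\langle f_s,v_{s-h}-v_s\rangle\le2h\bar Y .
\]
By \eqref{eq:W}, $\E S=\bar Y+\E W\le(1+\rho h)\bar Y-\rho^2V/2$.

\emph{The variance $\sigma^2$.} We have $\sum_tf_t=v_{1-h}+\rho\sum_{s=2-h}^{b-h}v_s$. Since $v_{1-h-r}=(1-\rho)^rv_{1-h}$ for $r\ge0$, we also have $\|v_{1-h}\|^2\le2\rho\sum_{s\le1-h}\|v_s\|^2$. The Cauchy--Schwarz inequality gives $\sigma^2\le(2\rho+\rho^2b)V\le3\rho V$.

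When the three bounds are combined, the terms in $V$ cancel and leave $(1+\rho h+0.3\rho)\bar Y$.
\end{proof}

\section{High-probability small-loss bounds}
\label{sec:highprob}

The algorithm \improd{} has parameters $b,h,\kappa$ and $\gamma$. As in \citet{WO02}, we interleave independent copies: one plays the odd blocks and one the even blocks. When a copy starts a block, it therefore has all its earlier feedback with delay less than $b$.

A copy keeps weights $w_i$ on the experts, initially equal to $1$. In each of its blocks it runs the imitation rule with $Q\propto w$. Let $\zeta_t(a)=\sum_{i:e_t(i)=a}Q_i$. Strategy $i$ acts as follows, with $a=e_t(i)$.
\begin{itemize}
\item With probability $(1-\gamma/\zeta_t(a))_+$ it \emph{accepts}: it plays $a$ and scores $Y_t=\ell_{t,a}$.
\item Otherwise it plays an action drawn from $p_t\propto(\zeta_t-\gamma)_+$ and scores $Y_t=0$.
\end{itemize}
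Before its next block, the copy sets $w_i^+=w_i\prod_t(1-\xi_{t,i})$, where
\[
\xi_{t,i}=\frac{\gamma\,\ell_{t,A_t}}{\zeta_t(A_t)}\;\I{t\text{ is an accepted lead round},\ d_t<b,\ e_t(i)=A_t}.
\]
An accepted action has $\zeta_t(A_t)>\gamma$, so the weights stay positive.

\begin{theorem}\label{thm:fixed}
Let $\eta=\gamma F(b)/2$. Suppose that $h\le b$, $K\gamma\le1/2$ and $0<10\eta\le\rho\le1/b$. With probability at least $1-\delta$, for all $T$ and $i$, \improd{} satisfies
\[
\sum_{t\le T}\ell_{t,A_t}\le(1+7\rho h+7K\gamma)\,L_{T,i}+\frac{75}{\eta}\log\frac{5N}{\delta}.
\]
\end{theorem}

\begin{proof}
Fix a copy and a block, and condition on the earlier blocks. The vectors $\xi_t$ are independent, because they involve only lead rounds. With $\zeta=\zeta_t(e_t(i))$, the mean score is $y_{t,i}=(1-\gamma/\zeta)_+x_{t,i}$. If $\zeta\le\gamma$, then $\xi_{t,i}=y_{t,i}=0$. Otherwise the indicator in $\xi_{t,i}$ has mean $F(b)(\zeta-\gamma)/2$, so
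\[
\E\xi_{t,i}=\eta y_{t,i},\qquad
\E\frac1{1-\xi_{t,i}}=1+\eta x_{t,i}\frac{\zeta-\gamma}{\zeta-\gamma x_{t,i}}\le e^{\eta x_{t,i}} .
\]

The learner's loss in the block is $S+S'$, where $S'$ is the loss in the rounds that are not accepted. Under $Q$, the probability of not accepting is $1-\sum_a(\zeta_t(a)-\gamma)_+\le K\gamma\le1/2$. Since $\bar y_t=\sum_a(\zeta_t(a)-\gamma)_+\ell_{t,a}$, it follows that $p_t^\top\ell_t\le2\bar y_t$. By \eqref{eq:domination}, $\E S'\le3K\gamma\bar Y$. Using $\eta b\le1/10$, we obtain
\begin{align*}
\E\frac{\|w^+\|_1}{\|w\|_1}&\le\sum_iQ_ie^{-\eta\sum_ty_{t,i}}\le e^{-\eta\bar Y+\eta^2\sigma^2},
&\E\frac{w_i}{w_i^+}&\le e^{\eta\sum_tx_{t,i}},\\
\E e^{\eta S}&\le e^{\eta\E S+\eta^2\Var S},
&\E e^{\eta S'}&\le e^{6\eta K\gamma\bar Y}.
\end{align*}
These inequalities define $N+3$ supermartingales for each copy. Apply Ville's inequality to all of them with $\lambda=\log(5N/\delta)$. The total failure probability is at most $\delta$.

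Below, sums run over any initial sequence of blocks of one copy, and $L_i$ is the loss of expert $i$ in those blocks. Since $w_i\le\|w\|_1$, the first row gives
\[
\sum(\bar Y-\eta\sigma^2)\le L_i+3\lambda/\eta .
\]
The second row and Lemma~\ref{lem:imitation} give
\[
\sum(S+S')\le\sum(\bar Y-\eta\sigma^2)+(2\rho h+6K\gamma)\sum\bar Y+2\lambda/\eta .
\]
As $\sigma^2\le b\bar Y$, we have $\bar Y\le\frac{10}9(\bar Y-\eta\sigma^2)$. Hence $\sum(S+S')\le(1+7\rho h+7K\gamma)L_i+37\lambda/\eta$. It remains to add the two copies, and at most $b\le\lambda/\eta$ for an incomplete block.
\end{proof}

\section{Adapting to the delay distribution and the losses}
\label{sec:adaptive}

We now tune \improd{} from observations. Given $\delta\in(0,1)$, proceed in stages $r=1,2,\dots$. Stage $r$ uses $b=2^r$ and $\lambda_r=\lceil\log(2Nr/\delta)\rceil$, and ignores feedback from earlier stages.
\begin{enumerate}
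\item Play arbitrarily for $C_1b\lambda_r+b$ rounds. For $n\in\{1,2,4,\dots,b\}$, let $\hat F(n)$ be the fraction of the first $C_1b\lambda_r$ of these rounds with delay less than $n$.
\item If $\hat F(b)<3K/(4b)$, end the stage. Otherwise let $h$ be the least such $n$ with $\hat F(n)\ge3/(4b)$, and set
\[
\kappa=\frac{3}{4b\hat F(h)},\qquad\gamma=\frac1{40b\hat F(b)},\qquad\hat\eps=\frac hb+K\gamma,\qquad M=\frac{C_2b\lambda_r}{\hat\eps}.
\]
\item Run a fresh instance of \improd. End the stage when the sum $O$ of the losses received from this run with delay less than $b$ reaches $\hat F(b)M$.
\end{enumerate}

\begin{theorem}\label{thm:adaptive}
There are universal integers $C_1,C_2$ such that, for every delay distribution, with probability at least $1-\delta$,
\[
R_T\le C\,U\Bigl(\log\frac{N\log(3T)}{\delta},\ L_T^\star\Bigr)\qquad\text{for all }T\ge1 .
\]
\end{theorem}

\begin{proof}
In stage $r$ we use three events. Each fails with conditional probability at most $\delta/(6r^2)$, so the total failure probability is below $\delta$.

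\emph{The parameters.} By Bernstein's inequality, for $C_1$ large we have $|\hat F(n)-F(n)|\le\frac14\max\{F(n),1/b\}$ for all $r+1$ values of $n$. This is the first event. On it, step~3 is reached whenever $\eps(b)\le1$, since then $F(b)\ge K/b$. Also, $\hat F(n)\ge3/(4b)$ implies $F(n)\ge1/(2b)$ and $F(n)/\hat F(n)\in[2/3,2]$. So if step~3 is reached, then
\[
\frac1{4b}\le\rho\le\frac3{4b},\qquad\frac1{120b}\le\eta\le\frac1{40b},\qquad K\gamma\le\frac1{30},\qquad h\le\min\{b,2h_F(b)\}.
\]
In particular $\hat\eps\le2\min\{1,\eps(b)\}$, and Theorem~\ref{thm:fixed} applies.

\emph{One stage.} Let $\hat L$ and $L_i$ be the losses of the learner and of expert $i$ since the start of step~3. The second event is that, throughout the run and for all $i$,
\begin{equation}\label{eq:stage}
\hat L\le(1+7\hat\eps)L_i+O(b\lambda_r).
\end{equation}
The delay $d_t$ is independent of $A_t$ and of the past. Apply Ville's inequality to the variables $\ell_{t,A_t}\I{d_t<b}$, using $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$. Only the last $b$ of these variables can be outstanding, so we obtain the third event: at all times,
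\[
\tfrac12F(b)(\hat L-b)-C\lambda_r\le O\le2F(b)\hat L+C\lambda_r .
\]
Since $1/F(b)\le2b$, we have $\hat L\le3M+O(b\lambda_r)$ throughout the run, and $\hat L\ge M/4-O(b\lambda_r)$ if it ends. The constants hidden so far do not depend on $C_2$.

If the run ends, \eqref{eq:stage} gives $15L_i\ge M/4-O(b\lambda_r)$ for every $i$. Fix $C_2$ so large that this implies $L_i\ge b\lambda_r/\hat\eps$. Then a run that has ended by time $T$ satisfies
\begin{equation}\label{eq:completed}
b\lambda_r\le2\eps(b)L_T^\star .
\end{equation}
Moreover, \eqref{eq:stage} gives $\hat L-L_i\le7\hat\eps\hat L+O(b\lambda_r)=O(b\lambda_r)$ at all times. Including step~1, stage $r$ contributes $O(2^r\lambda_r)$ to the regret against any expert.

\emph{All stages.} Let round $T$ belong to stage $r$. Then $r\le1+\log_2T$ and $R_T=O(2^r\lambda_r)$. Take any $b'$ with $\eps(b')\le1$, so that $b'\ge3$. If $2^{r-1}<b'$, then $R_T=O(b'\lambda_r)$. Otherwise stage $r-1$ reached step~3 and ended. By \eqref{eq:completed}, the monotonicity of $\eps$ and $\lambda_r\le2\lambda_{r-1}$, we get $R_T=O(\eps(b')L_T^\star)$.
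\end{proof}

\section{Small classes of experts}
\label{sec:few}

\improd{} discards feedback that is more than one block late. With few experts such feedback is useful, because the adversary cannot keep introducing experts that have not been tested.

\begin{theorem}\label{thm:few}
For all $N\ge K\ge2$, $T$ and $F$, we have $\Rstar\le C\,B\log^6(NT)$.
\end{theorem}

Let $\Lambda=\lceil C_0\log(NT)\rceil$ with $C_0$ large, and let $b=B\Lambda$. We may assume $b<T$, so that $B$ satisfies \eqref{eq:B}. Set
\[
m=\Bigl\lceil\frac{KT}b\Bigr\rceil,\quad g_0=\frac b{4KT},\quad\theta=\frac1{2000\Lambda},\quad\eta=\frac1{b\Lambda^3},\quad\eta_k=2^{-k}\eta,\quad\beta=\frac{\Lambda^2}{\eta}.
\]
The imitation rule uses $h=h_F(b)$ and $\kappa=1/(bF(h))$, so $\rho=1/(2b)$. Scores are now actual losses. By \eqref{eq:B}, $m\le b$ and $hT\le b^2$. We again interleave two copies, and describe one of them.

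The blocks of the copy are grouped into \emph{epochs}. Expert $i$ has a \emph{level} $k_i\in\{0,\dots,\Lambda\}$, which starts each epoch at $0$ and rises when the expert falls behind. Experts at higher levels are explored less. If one of them catches up, the learner earns negative regret, which pays for a new epoch. A related use of negative regret appears in \citet{AC16}.

\paragraph{Exploration.} Expert $i$ also has a weight $u_i$, initially $1/N$ and never reset. The distribution $Q$ of a block puts mass $g_0$ on each constant action and mass $g_i=\theta2^{-k_i}u_i$ on following expert $i$. We call these strategies \emph{exploring}. Let
\[
q_t(a)=g_0+\sum_{i:e_t(i)=a}g_i,\qquad\nu_i=\frac{2^{-k_i}}{4KT}\sum_{t\text{ in the block}}\frac1{q_t(e_t(i))}\le1 .
\]
After the block, multiply $u_i$ by $1+\theta\nu_i$. The aim, as in \citet{AHKLLS14}, is a small estimation variance for every expert. The total weight grows by $\theta\sum_iu_i\nu_i\le b/(4T)$ in each block, so $\sum_iu_i\le2$ always. Since also $u_i\ge N^{-1}\exp(\frac\theta2\sum\nu_i)$, with the sum over completed blocks, we get
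\begin{equation}\label{eq:nu}
\sum_{\text{blocks}}\sum_{i\in[N]}g_i\nu_i\le1,\qquad\sum_{\text{blocks}}\nu_i\le\frac{2\log(2N)}\theta=O(\Lambda^2).
\end{equation}

\paragraph{Surrogate losses.} Rank the rounds of a block by increasing delay, breaking ties at random. Let $P$ be the set of the first $m$ rounds. Define
\[
c_{t,i}=\frac bm\cdot\frac{2\ell_{t,A_t}}{q_t(A_t)}\,\I{t\text{ is an exploring lead round},\ e_t(i)=A_t},\qquad
Z_i=\sum_{t\in P}c_{t,i}-4\eta b^2\nu_i .
\]
The subtracted term is a variance correction, as in \citet{BLLRS11}. Let $G_i$ be the sum of $Z_i$ over the completed blocks of the current epoch. For $k=0,\dots,\Lambda$, put
\[
\Phi_k=-\frac1{\eta_k}\log\sum_{i:k_i\le k}\exp\Bigl(-\eta_k\bigl(G_i-100\cdot2^k\beta\,\I{k_i=k\ge1}\bigr)\Bigr),
\]
and let $\pi_k$ be the distribution proportional to the terms of this sum. The learner generally does not know $G$, because some feedback from the sets $P$ is outstanding.

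\paragraph{Probes.} For each block, take an i.i.d.\ uniform sequence in $[m]$ and rename its values $1,2,\dots$ in order of first appearance. Let $\tau_n$ be the round whose rank is the $n$th renamed value. The ranking is a uniform permutation, so given $P$, the $\tau_n$ are i.i.d.\ uniform on $P$. Moreover, $\tau_1,\dots,\tau_n$ involve only the $n$ rounds with the smallest delays.

A \emph{probe} reads terms of these sequences from each completed block of the current epoch. From the $s$th most recent block it reads a Poisson number of terms, with mean $m_s=\min\{Ns,m\}$. A term $\tau$ has value $z_i=(m/m_s)c_{\tau,i}$. Let $o_i$ be the known sum of the corrections $4\eta b^2\nu_i$ over the epoch. The probe returns
\[
\hat G_i=\sum z_i-o_i,\qquad E_{k,i}=e^{\eta_ko_i}\prod(1-\eta_kz_i).
\]
For i.i.d.\ uniform terms, their means are exactly $G_i$ and $e^{-\eta_kG_i}$.

\paragraph{Playing a block.} At the start of each block, the sequences $(\tau_n)$ are read again from their beginnings.
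\begin{enumerate}
\item Run a \emph{pilot} probe on the odd-indexed terms, and call its estimate $\bar G$. Let $\bar\Delta_i=\bar G_i-\min_{i':k_{i'}=0}\bar G_{i'}$.
\item If $\bar\Delta_i\le50\cdot2^{k_i}\beta$ for some $i$ with $k_i\ge1$, start a new epoch, with $\bar G=G=0$. Otherwise increase by one each $k_i<\Lambda$ with $\bar\Delta_i\ge400\cdot2^{k_i}\beta$.
\item Let $\alpha=1-Kg_0-\sum_{i\in[N]}g_i$. Put $\alpha_k=2^{-k-2}$ for $1\le k\le\Lambda$, and $\alpha_0=\alpha-\sum_{k\ge1}\alpha_k>0$. Draw $k$ with probability $\alpha_k/\alpha$.
\item Draw two experts $J,J'$, each as follows. Propose $i$ from the version of $\pi_k$ with $\bar G$ in place of $G$. Run a probe on the next unused even-indexed terms, and accept with probability $\min\{1,e^{\eta_k\bar G_i-2}E_{k,i}\}$. Repeat on rejection, and return any expert after $\Lambda$ rejections.
\item Complete $Q$ with mass $\alpha/2$ on each of two non-exploring strategies that follow $J$ and $J'$. Run the imitation rule.
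\end{enumerate}

\subsection{Analysis}

We analyze an idealized version that may read any term from a completed block. The real algorithm plays arbitrarily from the first time a required term is unavailable.

Draw the Poisson counts that all later pilots will use for a block at the end of that block. Let $\cG_j$ be generated by the variables $c_{t,i}$, the sets $P$, the odd-indexed terms and the pilot counts of the copy's first $j$ blocks. Let $\cG$ be generated by all the $\cG_j$. In block $j$, the epoch, the levels, $g$, $G$, $\bar G$ and $\pi_k$ are $\cG_{j-1}$-measurable. Write $X_i$ for the loss of expert $i$ in that block. The next lemma is proved in Appendix~\ref{app:sampling}.

\begin{lemma}\label{lem:sampling}
Let $\delta_0=(NT)^{-4}$. If $C_0$ is large enough, the following hold.
\begin{enumerate}
\item[(a)] In block $j$, $\E[Z_i\mid\cG_{j-1}]=X_i-4\eta b^2\nu_i$, and $\E[e^{-\eta_kZ_i}\mid\cG_{j-1}]\le e^{-\eta_kX_i}$ for $k\ge k_i$.
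\item[(b)] There is an event $\cE\in\cG$ of probability at least $1-\delta_0$ on which, in every block, $|Z_i|\le\beta$ and, in step~1, $|\bar G_i-G_i|\le1/\eta_{k_i}$ for all $i$. On $\cE$, the law of $(J,J')$ given $\cG$ and $k$ is within $\delta_0$ of $\pi_k\otimes\pi_k$ in total variation.
\item[(c)] With probability at least $1-\delta_0$, every term is available when it is read.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
By (c), passing to the idealized version costs $O(1)$. An incomplete last block costs at most $b$.

\emph{One block.} Write $\partial$ for the change in a quantity when $Z$ is added to $G$ with the levels held fixed. Let
\[
\Gamma=\sum_{k=0}^\Lambda\alpha_k\,\partial\Phi_k+\sum_{i\in[N]}g_iZ_i .
\]
In Lemma~\ref{lem:imitation} we have $\sigma^2\ge\alpha(X_J-X_{J'})^2/4$. If $(J,J')$ had exactly the law $\pi_k\otimes\pi_k$, the expected loss of the block given $\cG_{j-1}$ would thus be at most
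\[
Kg_0b+h+\sum_{i\in[N]}g_iX_i+\sum_k\alpha_k\Bigl(\pi_k^\top X-\frac1{40b}\Var_{\pi_k}X\Bigr).
\]
Since $\eta_k\le1/(40b)$, part (a) and Jensen's inequality bound the last bracket by
\[
-\frac1{\eta_k}\log\sum_i\pi_{k,i}e^{-\eta_kX_i}\le\E[\partial\Phi_k\mid\cG_{j-1}].
\]
By (b), the error in the law of $(J,J')$ costs $O(1)$ over all blocks. Using (a), \eqref{eq:nu} and $hT\le b^2$, the expected loss of the copy is at most $\E\sum\Gamma+O(b)$.

\emph{The levels.} Work on $\cE$. Let $G^\star=\min_iG_i$ and $\Delta_i=G_i-G^\star$. We claim that, before and after every execution of step~2,
\begin{equation}\label{eq:invariant}
\Delta_i\le404\cdot2^{k_i}\beta\ \text{ for all }i,\qquad\Delta_i>0\ \text{ if }k_i\ge1 .
\end{equation}
This holds at the start of an epoch. Suppose it holds before step~2. Then every minimizer of $G$ has level $0$, so $|\bar\Delta_i-\Delta_i|\le2\cdot2^{k_i}\beta$. If the epoch continues, an expert promoted from level $k$ has $\Delta_i\ge398\cdot2^k\beta$. After the step, all experts have $\Delta_i\le402\cdot2^{k_i}\beta$; at level $\Lambda$ this follows from $\Delta_i\le2T\beta$. Those with $k_i\ge1$ have $\Delta_i\ge48\cdot2^{k_i}\beta$. A block changes each $\Delta_i$ by at most $2\beta$, which proves the claim.

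\emph{One epoch.} Put $\phi_k=\Phi_k-G^\star$. By \eqref{eq:invariant}, $\phi_k\le0$. We have
\[
\Gamma=(1-Kg_0)\,\partial G^\star+\sum_{i\in[N]}g_i\,\partial\Delta_i+\alpha_0\,\partial\phi_0+\sum_{k\ge1}\alpha_k\,\partial\phi_k .
\]
We sum the last three terms over an epoch. Let $u_i^{\rm end}$ be the final value of $u_i$.

While expert $i$ stays at one level, $g_i$ is non-decreasing. Summation by parts and \eqref{eq:invariant} bound the sum of $g_i\,\partial\Delta_i$ over that period by $404\,\theta u_i^{\rm end}\beta$. The total over experts and levels is at most $808\,\theta(\Lambda+1)\beta\le\beta$.

Next, $\phi_0\in[-\eta^{-1}\log N,0]$, and promotions can only increase it. The total variation of $\alpha_0$ in the epoch is at most $\sum_i2\theta u_i^{\rm end}\le1$. Summation by parts gives $\sum\alpha_0\,\partial\phi_0\le2\eta^{-1}\log N\le\beta$.

Finally, consider $\Psi=\sum_{k\ge1}\alpha_k\phi_k$. It starts at $-\Lambda\log N/(4\eta)\ge-\beta$. A promotion from level $k$ removes a term from the sum defining $\Phi_k$, which increases $\Phi_k$. It also enlarges a term in the sum defining $\Phi_{k+1}$. Since $\Delta_i\ge398\cdot2^k\beta$, the enlarged term is at most $e^{-99\Lambda^2}$ times the term of a minimizer of $G$. So $\Psi$ drops by at most $e^{-99\Lambda^2}/\eta$, and by at most $\beta$ over the at most $N\Lambda$ promotions.

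At the end of the epoch, $\Psi\le0$. If an expert at level $k$ triggers a new epoch, then $\phi_k\le(52-100)2^k\beta$, so $\Psi\le-12\beta$. Altogether, with $G^\star$ evaluated at the end of the epoch,
\[
\sum_{\text{epoch}}\Gamma\le(1-Kg_0)\,G^\star+4\beta-12\beta\,\I{\text{a new epoch follows}}.
\]

\emph{All epochs.} On $\cE$, for every expert $i$ we obtain $\sum\Gamma\le(1-Kg_0)\sum Z_i+4\beta$, with sums over all blocks of the copy. The bound $|\Gamma|\le\max_i|Z_i|\le20NT$ always holds, so the complement of $\cE$ contributes $O(1)$ in expectation. By (a), $\E\sum\Gamma\le\sum X_i+4\beta+O(1)$. Adding the two copies gives $\E R_T=O(\beta)=O(B\Lambda^6)$.
\end{proof}

\section{Lower bounds}
\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $H\ge1$ and $L\ge0$ be integers. For every delay distribution:
\begin{enumerate}
\item[(i)] $\Rstar\ge cB$.
\item[(ii)] If $N\ge(KT)^H$, then $\Rstar\ge c\min\{T,U(H,T)\}$.
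\item[(iii)] If $N\ge(K\max\{L,1\})^H$, there is a horizon $T$ at which every learner has $\E R_T\ge c\,U(H,L)$ on some instance with $L_T^\star\le L$.
\end{enumerate}
\end{theorem}

The proof uses piecewise constant losses \citep{WO02}, a hidden good interval \citep{DGS15}, and products of expert classes \citep{SL16}.

\begin{proof}
We may use random losses, since some realization is then at least as hard. We may also pad an instance with duplicate experts and with rounds of zero loss.

(i) The integer $b=\max\{1,B-1\}\ge B/2$ violates \eqref{eq:B}. There are two cases.

\emph{Case 1: $b^2<Th_F(b)$.} Let $n=\lceil b^2/(4T)\rceil$. Then $n-1<b/4$ and $n-1<h_F(b)$, so $F(n-1)<1/b$. Take $m=\max\{1,\lfloor b^2/(8n^2)\rfloor\}$ windows of length $n$. These choices give
\[
mn\le T,\qquad n\sqrt m\ge b/4,\qquad\sqrt m\,(n-1)/b\le1/\sqrt8 .
\]
For each window draw a fair bit $\omega$. Throughout the window, action $1$ has loss $\omega$ and all other actions have loss $1-\omega$. Two experts always recommend actions $1$ and $2$, respectively.

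In any round, the probability that some feedback from the current window is available is at most $(n-1)/b$. Without such feedback the learner's expected loss is $1/2$. By Khintchine's inequality, the better expert has expected loss at most $\frac n2(m-\sqrt{m/2})$. Hence
\[
\E R_T\ge\frac n2\Bigl(\sqrt{m/2}-\frac{m(n-1)}b\Bigr)\ge\frac{n\sqrt m}{2\sqrt8}\ge\frac b{23}.
\]

\emph{Case 2: $b^2F(n)<\min\{Nn,KT\}$ for some $b\le n\le T$.} Take $m=\min\{\lfloor T/n\rfloor,\lfloor\frac{N-1}{K-1}\rfloor\}$ windows of length $n$. Let $M=m(K-1)$, so that $b^2F(n)<4Mn$, and let $\Delta=b/(12n)$. One expert always recommends action $1$. For each window $j$ and action $a\ge2$, another expert recommends $a$ in window $j$ and action $1$ elsewhere.

Action $1$ always has loss $1/2$. In the null instance, all other losses are independent Bernoulli variables with mean $1/2+\Delta$. In instance $(j,a)$, the mean of action $a$ in window $j$ is changed to $1/2-\Delta$. Let $n_{j,a}$ count the plays of $a$ in window $j$.

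If the expected regret in the null instance is below $\Delta n/4$, then $\E_0n_{j,a}\le n/(4M)$ for some $(j,a)$. A loss from window $j$ can be seen within that window only if its delay is less than $n$. By the chain rule, the relative entropy between the laws of the actions up to the end of window $j$ in the two instances is at most
\[
16\Delta^2F(n)\,\E_0n_{j,a}\le\frac{b^2F(n)}{36Mn}<\frac19 .
\]
Pinsker's inequality gives $\E_{j,a}n_{j,a}\le n/2$, so the expected regret in instance $(j,a)$ is at least $\Delta n/2$. Thus some instance has expected regret at least $\Delta n/4=b/48$.

(ii) We may assume $H\le T$, since $U(T,T)\ge T$. Use $H$ consecutive segments of length $T'=\lfloor T/H\rfloor$, each with its own $KT'$ experts. A global expert selects one expert in each segment, so the regrets add. Choose the instances for the segments one after another. Once the earlier instances are fixed, the learner is a randomized learner for the next segment, because earlier feedback can be simulated.

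By (i), the total regret is at least $cHB'$, where $B'=B(K,KT',T',F)$. If $B'=T'$, then $HB'\ge T/2$. Otherwise \eqref{eq:B} gives $\eps(B')\le2B'/T'$. Hence $\eps(2B')\le B'/T'\le1$ and $U(H,T)\le4HB'$.

(iii) Let $b_0\ge3$ be the least integer with $\eps(b_0)\le1$, so that $U(H,L)\le b_0H+L$. If $L\ge b_0H$, apply (ii) with $T=L$. Otherwise it suffices to force regret $cb_0H$ with $L^\star_T=0$.

Let $b=b_0-1$ and $n=\lceil b/8\rceil$. Since $\eps(b)>1$, either $h_F(b)>b/2$ or $bF(b)<2K$. In both cases $(n-1)F(n-1)\le K/4$. On $n$ rounds, use the $K$ constant experts. Give a uniformly random action $a^\star$ loss $0$ and all other actions loss $1$.

Couple this run with the one in which all losses are $1$. The actions agree unless feedback about $a^\star$ arrives before the last decision, which has probability at most $(n-1)F(n-1)/K\le1/4$. So $\Prob(A_t=a^\star)\le1/K+1/4\le3/4$, and the expected regret is at least $n/4$. Concatenate $H$ such segments as in (ii).
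\end{proof}

\begin{corollary}\label{cor:minimax}
For every delay distribution and every $T$,
\begin{align*}
cB&\le\Rstar\le C\,B\log^6(KT)&&\text{if }K\le N\le KT,\\
\frac{c\min\{T,U(\log N,T)\}}{\log(KT)}&\le\Rstar\le C\min\{T,U(\log N,T)\}&&\text{if }N\ge KT .
\end{align*}
\end{corollary}

\begin{proof}
The first line combines Theorems~\ref{thm:few} and~\ref{thm:lower}(i). For the second, use Theorem~\ref{thm:adaptive} with $\delta=1/(2T)$ and Theorem~\ref{thm:lower}(ii) with $H=\lfloor\log N/\log(KT)\rfloor$. Then note that $U(aH,L)\le aU(H,L)$ for $a\ge1$.
\end{proof}

\section{Conclusions}

We determined the minimax regret of adversarial bandits with expert advice under every i.i.d.\ delay distribution, up to logarithmic factors. For large classes, two features of the distribution matter at block length $b$: how quickly the fastest $1/b$ fraction of the feedback arrives, and how much arrives within $b$ rounds. A single algorithm adapts to both and to the loss of the best expert, with high probability. For small classes, later feedback matters as well, and the regret can depend polynomially on the number of experts.

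The results assume an oblivious adversary and delays that are independent of the actions and losses. They do not cover arbitrary delay sequences. The algorithm for small classes knows $F$ and $T$, and its guarantee holds in expectation; we have not proved a high-probability or small-loss version of it. Both algorithms take time polynomial in $N$. Whether the rates extend to action-dependent delay distributions remains open.

\appendix

\section{Proof of Lemma~\ref{lem:sampling}}
\label{app:sampling}

\begin{proof}
Each failure probability below is $O(e^{-c\Lambda})$, and each union bound has polynomially many terms in $N$, $T$ and $\Lambda$. Their total is below $\delta_0$ when $C_0$ is large.

Given the entire past, the joint law of $(c_t)_t$, $P$ and $(\tau_n)_n$ in block $j$ depends only on $\cG_{j-1}$. Under this law the vectors $c_t$ are independent, $P$ is an independent uniform subset of size $m$, and the $\tau_n$ are i.i.d.\ uniform on $P$. Consequently, given $\cG$, the even-indexed terms of all blocks are independent and uniform on their sets $P$.

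\emph{Part (a).} Condition on $\cG_{j-1}$. From the definitions, $0\le c_{t,i}\le8b$ and
\[
\frac mb\sum_t\E c_{t,i}=X_i,\qquad\frac mb\sum_t\E c_{t,i}^2\le\frac bm\sum_t\frac2{q_t(e_t(i))}\le8b^22^{k_i}\nu_i .
\]
The first identity gives $\E Z_i$. For any function $\psi\ge0$, Maclaurin's inequality gives
\begin{equation}\label{eq:maclaurin}
\E\prod_{t\in P}\psi(c_{t,i})\le\Bigl(\frac1b\sum_t\E\psi(c_{t,i})\Bigr)^m\le\exp\Bigl(\frac mb\sum_t\E[\psi(c_{t,i})-1]\Bigr).
\end{equation}
Take $\psi(x)=e^{-\eta_kx}\le1-\eta_kx+\eta_k^2x^2/2$. Since $\eta_k2^{k_i}\le\eta$, this proves (a).

\emph{Part (b): the size of the surrogate losses.} With $\psi(x)=e^{x/(8b)}$, the right side of \eqref{eq:maclaurin} is at most $e^{1/4}$. With $\psi(x)=\exp(2^{-k_i}x^2/(64b^2))$, it is at most $e^{\nu_i/4}$. By Markov's inequality, Ville's inequality and \eqref{eq:nu}, there is an event $\cE_1\in\cG$ of high probability on which, for all $i$,
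\begin{equation}\label{eq:E1}
\sum_{t\in P}c_{t,i}\le8b\Lambda\ \text{ in every block},\qquad\sum_{\text{blocks}}2^{-k_i}\sum_{t\in P}c_{t,i}^2=O(b^2\Lambda^2).
\end{equation}
In particular, $|Z_i|\le\beta$ on $\cE_1$.

\emph{Part (b): the noise of a probe.} Fix $i$ and $k$, and let $\lambda=\Lambda\eta_k=2^{-k}/(b\Lambda^2)$. Consider the $s$th most recent block, and suppose that $k_i\le k$ during that block. With i.i.d.\ uniform terms, its contribution $\chi$ to $\hat G_i-G_i$ is a centered compound Poisson variable with variance
\[
\upsilon=\frac m{m_s}\sum_{t\in P}c_{t,i}^2 .
\]
If $m_s=m$, the values $z_i$ are at most $8b$. If $m_s=Ns$, they are at most $2^{k+1}b/(\theta s)$, because $q_t(e_t(i))\ge\theta2^{-k}/N$. In both cases $\lambda z_i=O(1/\Lambda)\le1$. Hence $E_{k,i}\ge0$ whenever $k\ge k_i$, and
\begin{equation}\label{eq:mgf}
\E e^{\pm\lambda\chi}\le e^{\lambda^2\upsilon},
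\end{equation}
where the expectation is conditional on the block's $(c_t)_t$ and $P$.

Now sum $\upsilon$ over past blocks during which $k_i\le k$. On $\cE_1$, those with $m_s=m$ contribute $O(2^kb^2\Lambda^2)$, by the second bound in \eqref{eq:E1}. The others contribute at most
\[
\sum_{s\le T}\frac{2^{k+1}b}{\theta s}\cdot8b\Lambda=O(2^kb^2\Lambda^3),
\]
by the first bound. Therefore $\lambda^2\sum\upsilon=O(1/\Lambda)\le1$ on $\cE_1$.

\emph{Part (b): the pilots.} Pilots reuse terms and influence later levels, so we need a martingale argument. Fix block indices $j_0<j_1$, an expert $i$ and a level $k$. For $j_0\le j<j_1$, let $\chi_j$ and $\upsilon_j$ be the quantities above, computed from the odd-indexed terms of block $j$ and its count for the pilot of block $j_1$. Set both to zero if $k_i>k$ during block $j$, which is a $\cG_{j-1}$-measurable event.

By \eqref{eq:mgf}, the partial products of $\exp(\pm\lambda\chi_j-\lambda^2\upsilon_j)$ form supermartingales for $(\cG_j)$. Thus
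\[
\Prob\Bigl(\cE_1\cap\Bigl\{\eta_k\Bigl|\sum_j\chi_j\Bigr|>1\Bigr\}\Bigr)\le2e^{1-\Lambda}.
\]
Let $\cE$ be the part of $\cE_1$ on which none of these events occurs, for any $j_0,j_1,i,k$. Take $j_0$ to be the first block of the current epoch and $k$ the current level of $i$. Levels do not decrease within an epoch, so $\sum_j\chi_j=\bar G_i-G_i$. This gives the claimed accuracy.

\emph{Part (b): rejection sampling.} Condition on $\cG$ and $k$, and work on $\cE$. The trials of step~4 are then i.i.d. For a proposed expert $i$, let $a=e^{\eta_k\bar G_i-2}E_{k,i}$. Then
\[
\E a=e^{-\eta_k(G_i-\bar G_i)-2}\ge e^{-3}.
\]
If the acceptance probability were $\E a$, an accepted proposal would have law exactly $\pi_k$. Since $E_{k,i}\le e^{-\eta_k\hat G_i}$, we have $a\le e^{\eta_k(G_i-\hat G_i)-1}$. By \eqref{eq:mgf}, truncation at $1$ lowers the acceptance probability by
\[
\E(a-1)_+\le\E a^\Lambda\le e^{1-\Lambda}.
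\]
So an accepted proposal is within $O(e^{-\Lambda})$ of $\pi_k$ in total variation. All $\Lambda$ trials fail with probability at most $(1-e^{-4})^\Lambda$. The experts $J$ and $J'$ use separate trials, which completes (b).

\emph{Part (c).} At the start of a block, at most $2\Lambda+1$ probes are run. By the Poisson tail bound, with high probability they read only terms with index at most $20\Lambda m_s$ from the $s$th most recent block. That block ended more than $(2s-1)b\ge sb$ rounds ago, so all its feedback with delay less than $sb$ has arrived. The number of such rounds is binomial. Since $B\le sb\le T$, \eqref{eq:B} shows that its mean is
\[
bF(sb)\ge\frac{b\min\{Nsb,KT\}}{B^2}\ge\frac{\Lambda^2m_s}2 .
\]
By Chernoff's bound, with high probability it exceeds $20\Lambda m_s$. The learner then knows the first $20\Lambda m_s$ ranks and their feedback, and hence every term it needs.
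\end{proof}

\end{document}
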